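\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\Ct}{\widetilde{\mathcal{C}}}
\newcommand{\ind}{\mathbf{1}}

\title{Dependent censoring in the Generalized Marshall-Olkin model:\\ uniform limit theory and exact minimax risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the joint law of a lifetime and a censoring time that share a common shock. Escobar-Bach and Helali obtained the limit law of an estimator of the joint survival function at a fixed point and in a fixed model. Under the same assumptions, we prove a weighted Gaussian approximation that is uniform over the whole observable region and over all models, and we show that their estimator is asymptotically minimax. On the copula scale, no weight and no restriction on the region are needed. The survival copula is identified on the whole unit square even when a margin is not, and a rank-based estimator satisfies a distribution-free exponential inequality at every sample size. This estimator attains the exact asymptotic minimax risk in the supremum norm. The risk is given by Kolmogorov's law, as for a univariate distribution function estimated from uncensored data.
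\end{abstract}

\section{Introduction}
A right-censored observation reveals the smaller of a lifetime $T$ and a censoring time $C$, and tells which of the two it is. Such data do not determine the law of $(T,C)$ \cite{Tsi}, so some structure has to be imposed. One may fix the copula in advance \cite{ZK,RW}, or let it vary in a parametric family at the price of assumptions on the margins \cite{CVK}.

Shock models offer another route. In the model of Marshall and Olkin \cite{MO}, $T=\min(X_1,X_3)$ and $C=\min(X_2,X_3)$ for independent exponential shocks $X_1,X_2,X_3$. The generalized Marshall-Olkin (GMO) model leaves the laws of the shocks unspecified \cite{Mar,LP}. Escobar-Bach and Helali \cite{EH} used it for censored data in which the ties $T=C$ are recorded, and built an estimator $\Pt_n$ of the joint survival function $\Pt$. Their main result, Proposition 6 of \cite{EH}, gives the limit law of $\sqrt n(\Pt_n(t,s)/\Pt(t,s)-1)$ for fixed continuous shock distributions and a fixed point $(t,s)$ inside the range of the observations.

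Later work has mostly changed the model. Dependence between $X_1$ and $X_2$ is treated with Bernstein polynomials in \cite{Hel}, with truncated orthogonal series in \cite{FHB}, and parametrically in \cite{CG}. Closest to the present paper, Gueye, Helali and Wade \cite{GHW} consider proportional shock hazards, for which the copula has two parameters. They identify these parameters when ties are recorded. When ties are not recorded, they prove efficiency and a functional limit theorem on compact intervals for the quantities that remain identified. We know of no result on the uniform estimation of an unrestricted GMO copula from censored data.

There are two obstacles to such a result. First, the margins are hard to estimate. The whole-line rate of the Kaplan-Meier (KM) estimator depends on the tails \cite{CL}, and statements valid under arbitrary censoring carry a weight \cite{Gil,BLM}. Second, GMO copulas are generally not differentiable, whereas the standard theory of the empirical copula process asks for continuous partial derivatives, even with complete data \cite{Seg}.

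We keep the assumptions and the observation scheme of Proposition 6 of \cite{EH} and strengthen it in two steps. Proposition \ref{joint} replaces the pointwise limit by a weighted Gaussian approximation, uniform in the point and in the model, and shows that no estimator has a smaller asymptotic maximal risk. This step uses the martingale method of Gill \cite{Gil}. Our main result, Proposition \ref{main} with Corollary \ref{kolm}, shows that the weight is due to the margins alone. Up to an error $2/n$, $\Pt_n$ is a copula $\Ct_n$ evaluated at two KM estimators. For the true survival copula $\Ct$ and all $x>0$, we prove
\[
\sup_{\text{models}}\PP\big(\sqrt n\,\|\Ct_n-\Ct\|>x\big)\le 6e^{-x^2/2},\qquad
\lim_{n\to\infty}\sup_{\text{models}}\PP\big(\sqrt n\,\|\Ct_n-\Ct\|>x\big)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2x^2},
\]
where the norm is the supremum over $[0,1]^2$, and we prove that no estimator has a smaller limit. This is the counterpart of the minimax theorem of Dvoretzky, Kiefer and Wolfowitz \cite{DKW}, with the same limit law. The value of the limit comes from a comparison inequality for Brownian motions that share one clock, Proposition \ref{split}.

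Section \ref{sec:model} describes the model and gives the identification and stability of the copula. Section \ref{sec:est} contains the estimators and the main results, Section \ref{sec:ex} an example, and Section \ref{sec:con} some open questions. All proofs are in Section \ref{sec:pro}.

\section{Model and survival copula}\label{sec:model}
Let $\mathcal M$ be the set of all triples $F=(F_1,F_2,F_3)$ of continuous distribution functions on $(0,\infty)$. Given $F\in\mathcal M$, let $X_k\sim F_k$ be independent and set
\[
T=\min(X_1,X_3),\qquad C=\min(X_2,X_3),\qquad Y=\min(T,C).
\]
We observe $Y$ and the index $D$ of the first shock. Thus $D=1$, $2$ or $3$ according as $T<C$, $T>C$ or $T=C$, which is the information carried by the indicators $(\delta^{(4)},\delta^{(5)})$ of \cite{EH}. We write $\Fb_k=1-F_k=e^{-\Lambda_k}$, denote by $H$ the distribution function of $Y$, and use $\|\cdot\|$ for the supremum norm of a function over its whole domain. We have $\Fb_T=\Fb_1\Fb_3$, $\Fb_C=\Fb_2\Fb_3$, $\Hb=\Fb_1\Fb_2\Fb_3$ and
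\begin{equation}\label{eq:P}
\Pt(t,s):=\PP(T>t,C>s)=\Fb_1(t)\Fb_2(s)\Fb_3(t\vee s)=\Ct\big(\Fb_T(t),\Fb_C(s)\big).
\end{equation}
The survival copula $\Ct$ is unique because the margins are continuous.

To remove the time scale, define the \emph{profile} $G=(G_1,G_2,G_3)$ of $F$ by
\[
G_k(w)=\PP(H(Y)\le w,\ D=k),\qquad 0\le w\le1 .
\]
It belongs to the set $\mathcal G$ of triples of nonnegative nondecreasing functions on $[0,1]$ whose sum is the identity. These functions are $1$-Lipschitz, so $\mathcal G$ is compact for the distance $\|G-G'\|=\max_k\|G_k-G'_k\|$. Since $G_k(H(t))=\PP(Y\le t,D=k)=\int_0^t\Hb\,d\Lambda_k$, a change of variables gives
\begin{equation}\label{eq:S}
\Fb_k(t)=S_k^G(H(t))\quad\text{if }H(t)<1,\qquad\text{where } S_k^G(w)=\exp\Big(-\int_0^w\frac{dG_k(z)}{1-z}\Big).
\end{equation}
Conversely, each $G\in\mathcal G$ is the profile of its \emph{canonical model}, defined by $\Fb_k=S^G_k$ on $[0,1)$ and $\Fb_k(t)=S_k^G(1^-)e^{1-t}$ for $t\ge1$. In a canonical model, $Y$ is uniform on $(0,1)$. For $\mathcal U\subset\mathcal G$, let $\mathcal M(\mathcal U)$ be the set of models with profile in $\mathcal U$.

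The equalities in the next statement are a way of writing the known form of the GMO copula \cite{Mar,LP,EH,GHW}. The point is the inequality, which places $r$ inside the range of the observations.

\begin{prop}\label{ident}
Let $F\in\mathcal M$ and $(u,v)\in(0,1]^2$. Let $r$ be the first time at which $\Fb_T(r)=u$ or $\Fb_C(r)=v$. Then
\begin{equation}\label{eq:C}
0<\Ct(u,v)=\frac{uv}{\Fb_3(r)}=\min\big(v\Fb_1(r),\,u\Fb_2(r)\big)\le\Hb(r).
\end{equation}
Consequently $\Ct=\Ct_G$ depends on $F$ only through its profile, and is identified on $[0,1]^2$ by the law of $(Y,D)$.
\end{prop}

\begin{rem}
The margins need not be identified. If $X_2$ is uniform on $(0,1)$ and $X_1,X_3$ are exponential, the data say nothing about how the mass of $T$ is spread over $(1,\infty)$.
\end{rem}

By \eqref{eq:C}, the copula is small wherever it depends on times with few individuals at risk. This leads to the following stability bounds, in which primes refer to a second model.

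\begin{lem}\label{stab}
For all $F,F'\in\mathcal M$,
\begin{equation}\label{eq:stab}
\|\Ct-\Ct'\|\le\sup_{t:\,H(t)\vee H'(t)<1}\ \max\big(\Hb(t),\Hb'(t)\big)\,\max_k\Big(1-e^{-|\Lambda_k(t)-\Lambda_k'(t)|}\Big).
\end{equation}
Moreover, $\|\Ct_G-\Ct_{G'}\|\le2\|G-G'\|$ for all $G,G'\in\mathcal G$.
\end{lem}

\section{Estimation}\label{sec:est}
\subsection{Cumulative hazard functions and marginal distributions}
Let $(Y_i,D_i)_{i\le n}$ be independent copies of $(Y,D)$, with order statistics $Y_{(1)}<\dots<Y_{(n)}$ and associated marks $D_{(i)}$. For $k=1,2,3$, the Nelson-Aalen and KM estimators are
\[
\Lambda_{k,n}(t)=\sum_{i:\,Y_{(i)}\le t,\,D_{(i)}=k}\frac1{n-i+1},\qquad
S_{k,n}(t)=\prod_{i:\,Y_{(i)}\le t,\,D_{(i)}=k}\Big(1-\frac1{n-i+1}\Big).
\]
As in \cite{EH}, the margins are estimated by $\Fb_{T,n}=S_{1,n}S_{3,n}$ and $\Fb_{C,n}=S_{2,n}S_{3,n}$ on $[0,Y_{(n)})$, and by $0$ from $Y_{(n)}$ on.

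Let $W_1,W_2,W_3$ be independent standard Brownian motions. For $G\in\mathcal G$ and $0\le w<1$, put
\[
\sigma_k^G(w)=\int_0^w\frac{dG_k(z)}{(1-z)^2},\qquad N_k^G(w)=W_k\big(\sigma_k^G(w)\big),\qquad
V_G=\max_k\sup_{w<1}\,(1-w)|N_k^G(w)|.
\]
We need a version of the results of \cite{Gil} for three causes and for a model that changes with $n$.

\begin{lem}\label{km}
Let the sample of size $n$ come from the canonical model with profile $G^{(n)}$, where $G^{(n)}\to G$. For $t<1$, set $L_{k,n}(t)=S_{k,n}(t)/\Fb_k(t\wedge Y_{(n)})$ and $Z_{k,n}=\sqrt n(L_{k,n}-1)$. Then:
\begin{enumerate}[i)]
\item $\|L_{k,n}\|=O_\PP(1)$;
\item for every $c<1$, $(Z_{k,n})_{k\le3}$ converges weakly to $(N_k^G)_{k\le3}$ in $\ell^\infty([0,c])^3$;
\item for every $\beta>1/2$ and $\varepsilon>0$,
\[
\lim_{c\uparrow1}\limsup_{n\to\infty}\PP\Big(\sup_{c\le t<1}(1-t)^\beta\sup_{z\le t}|Z_{k,n}(z)|>\varepsilon\Big)=0 .
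\]
\end{enumerate}
\end{lem}

Thus $V_G$ is the limit of the largest of the three weighted KM errors. Let $K$ be the supremum of the absolute value of a Brownian bridge, so that $\PP(K>x)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2x^2}$. A union bound gives $\PP(V_G>x)\le3\,\PP(K>x)$. In fact the maximum over the three causes costs nothing.

\begin{prop}\label{split}
For every $G\in\mathcal G$ and $x>0$, we have $\PP(V_G>x)\le\PP(K>x)$. Equality holds when one of the $G_k$ is the identity.
\end{prop}

\subsection{Joint distribution}
With $\alpha_{k,n}=\Lambda_{3,n}/(\Lambda_{k,n}+\Lambda_{3,n})$ and $0/0=0$, the estimator of \cite{EH} is
\[
\Pt_n(t,s)=\min\Big(\Fb_{C,n}(s)\Fb_{T,n}(t)^{1-\alpha_{1,n}(t)},\ \Fb_{T,n}(t)\Fb_{C,n}(s)^{1-\alpha_{2,n}(s)}\Big).
\]
We first extract a copula from it. Let $\widehat G_n\in\mathcal G$ be the profile that is linear between the points $i/n$ and satisfies
\[
\widehat G_{k,n}(i/n)=\frac1n\#\{j\le i:D_{(j)}=k\},\qquad 0\le i\le n,
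\]
and define $\Ct_n=\Ct_{\widehat G_n}$. This is a genuine GMO copula, computed from \eqref{eq:S} and \eqref{eq:C}. It involves no tuning parameter and depends only on the sequence $D_{(1)},\dots,D_{(n)}$.

\begin{lem}\label{link}
The function $P_n^*(t,s)=\Ct_n(\Fb_{T,n}(t),\Fb_{C,n}(s))$ equals $S_{1,n}(t)S_{2,n}(s)S_{3,n}(t\vee s)$ if $t\vee s<Y_{(n)}$, and $0$ otherwise. It satisfies $\|\Pt_n-P_n^*\|\le2/n$.
\end{lem}

Fix $\beta\in(1/2,1]$. For an estimator $\widehat P$, consider the weighted relative error on the observable region,
\[
\mathcal E_n(\widehat P)(t,s)=\sqrt n\,\Hb(t\vee s)^\beta\Big(\frac{\widehat P(t,s)}{\Pt(t,s)}-1\Big),\qquad H(t\vee s)<1,
\]
and define on $[0,1)^2$ the Gaussian process
\[
\mathcal Z_G(w,z)=(1-w\vee z)^\beta\big(N_1^G(w)+N_2^G(z)+N_3^G(w\vee z)\big).
\]
For two bounded processes, $d_{BL}(\xi,\xi')$ is the supremum of $|\EE f(\xi)-\EE f(\xi')|$ over all $f$ that are bounded by $1$ and $1$-Lipschitz for $\|\cdot\|$, with outer expectations if necessary. A \emph{loss} is a continuous nondecreasing function $\ell:\mathbb R_+\to\mathbb R_+$ of at most polynomial growth.

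\begin{prop}\label{joint}
The following hold, where $G$ denotes the profile of $F$.
\begin{enumerate}[i)]
\item $\displaystyle\lim_{n\to\infty}\sup_{F\in\mathcal M}d_{BL}\big(\mathcal E_n(\Pt_n),\ \mathcal Z_G(H(\cdot),H(\cdot))\big)=0$.
\item For every nonempty open subset $\mathcal U$ of $\mathcal G$ and every bounded loss $\ell$,
\[
\lim_{n\to\infty}\sup_{F\in\mathcal M(\mathcal U)}\EE\,\ell\big(\|\mathcal E_n(\Pt_n)\|\big)
=\lim_{n\to\infty}\inf_{\widehat P}\sup_{F\in\mathcal M(\mathcal U)}\EE\,\ell\big(\|\mathcal E_n(\widehat P)\|\big)
=\sup_{G\in\mathcal U}\EE\,\ell(\|\mathcal Z_G\|).
\]
\item Without weight and on the whole of $\mathbb R_+^2$, for every $x>0$,
\[
\limsup_{n\to\infty}\sup_{F\in\mathcal M}\PP\Big(\|\Pt_n-\Pt\|>\max\big(\|\Fb_{T,n}-\Fb_T\|,\|\Fb_{C,n}-\Fb_C\|\big)+\frac x{\sqrt n}\Big)\le\PP(K>x).
\]
\end{enumerate}
\end{prop}

\begin{rem}
At a fixed point, part i) says that $\sqrt n(\Pt_n(t,s)/\Pt(t,s)-1)$ is asymptotically centered normal with variance
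\[
\int_0^t\frac{d\Lambda_1}{\Hb}+\int_0^s\frac{d\Lambda_2}{\Hb}+\int_0^{t\vee s}\frac{d\Lambda_3}{\Hb}.
\]
For $\Lambda_3(t)\ne\Lambda_3(s)$, this is Proposition 6 of \cite{EH}. For $\Lambda_3(t)=\Lambda_3(s)$, the arXiv version of that proposition gives the minimum of two normal variables as the limit, and part i) corrects it. As a check, Lemma \ref{link} shows that $\Pt_n(t,t)$ is within $2/n$ of the binomial proportion $\#\{i:Y_i>t\}/n$.
\end{rem}

\begin{rem}
The condition $\beta>1/2$ cannot be relaxed in any model. For $\beta=1/2$, the process $\mathcal Z_G(w,w)$ has the law of $(1-w)^{1/2}W_1(w/(1-w))$, which is unbounded by the law of the iterated logarithm.
\end{rem}

\subsection{Survival copula}
We come to the main result. All norms are over $[0,1]^2$, and the infima are over all estimators, whether or not they are copulas.

\begin{prop}\label{main}
The estimator $\Ct_n$ has the following properties.
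\begin{enumerate}[i)]
\item For every $F\in\mathcal M$, $n\ge1$ and $x>0$,
\[
\PP\big(\sqrt n\,\|\Ct_n-\Ct\|>x\big)\le6e^{-x^2/2}.
\]
\item For every nonempty open subset $\mathcal U$ of $\mathcal G$ and every loss $\ell$,
\[
\lim_{n\to\infty}\sup_{F\in\mathcal M(\mathcal U)}\EE\,\ell\big(\sqrt n\,\|\Ct_n-\Ct\|\big)
=\lim_{n\to\infty}\inf_{\widehat{\mathcal C}}\sup_{F\in\mathcal M(\mathcal U)}\EE\,\ell\big(\sqrt n\,\|\widehat{\mathcal C}-\Ct\|\big)
=\sup_{G\in\mathcal U}\EE\,\ell(V_G).
\]
\end{enumerate}
\end{prop}

The same estimator is therefore asymptotically minimax on every open set of profiles. Note that $V_G$ describes the worst error near $G$. It is not in general the limit law at $G$ itself, where the error can be smaller. Taking $\mathcal U=\mathcal G$ and using Proposition \ref{split} gives the risk over the full model.

\begin{coro}\label{kolm}
For every loss $\ell$, and also for $\ell=\ind_{(x,\infty)}$ with $x>0$,
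\[
\lim_{n\to\infty}\sup_{F\in\mathcal M}\EE\,\ell\big(\sqrt n\,\|\Ct_n-\Ct\|\big)
=\lim_{n\to\infty}\inf_{\widehat{\mathcal C}}\sup_{F\in\mathcal M}\EE\,\ell\big(\sqrt n\,\|\widehat{\mathcal C}-\Ct\|\big)=\EE\,\ell(K).
\]
\end{coro}

In particular, the minimax expected error is equivalent to $\EE K/\sqrt n=\sqrt{\pi/(2n)}\,\log2$. If $\PP(K>q_\alpha)=\alpha$, for instance $q_{0.05}\approx1.358$, the band $\Ct_n\pm q_\alpha/\sqrt n$ has asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal M$. No band $\widehat{\mathcal C}\pm q/\sqrt n$ with $q<q_\alpha$ has this property. If the margins are known from another source, the band transfers through \eqref{eq:P} to $\Pt$ on the whole of $\mathbb R_+^2$, including times beyond the last observation.

\begin{rem}
Tail conditions can also be dropped for Kendall's tau. The estimator $\tau_n=2n^{-2}\sum_i(n-i+1)\ind_{\{D_{(i)}=3\}}$ of \cite{EH} is within $2/n$ of the $U$-statistic with bounded kernel $\ind_{\{D_1=3,Y_1<Y_2\}}+\ind_{\{D_2=3,Y_2<Y_1\}}$. Hoeffding's theorem \cite{Hoe} thus gives its asymptotic normality without the von Mises condition of Proposition 7 of \cite{EH}.
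\end{rem}

\section{An example}\label{sec:ex}
Let $X_k$ be exponential with rate $\lambda_k$, and put $p_k=\lambda_k/(\lambda_1+\lambda_2+\lambda_3)$. Evaluating at $(Y_{(n)},0)$ gives
\[
\|\Pt_n-\Pt\|\ge\Fb_T(Y_{(n)})=\Hb(Y_{(n)})^{1-p_2},
\]
and the right-hand side is of exact order $n^{-(1-p_2)}$ in probability. For the rates $(1,8,1)$, the uniform error of $\Pt_n$ is thus at least of order $n^{-1/5}$, while that of $\Ct_n$ is $O_\PP(n^{-1/2})$. Here $G_k(w)=p_kw$, so $V_G$ has the law of $\max_k\sqrt{p_k}\,K_k$ for independent copies $K_k$ of $K$. Applying Proposition \ref{main} to shrinking neighborhoods of $G$ yields
\[
\liminf_{n\to\infty}\PP\big(\sqrt n\,\|\Ct_n-\Ct\|\le x\big)\ge\prod_{k=1}^3\PP\big(K\le x/\sqrt{p_k}\big).
\]

\section{Conclusion}\label{sec:con}
In the GMO model with recorded ties, heavy censoring limits the estimation of the margins only. In the asymptotic minimax sense, the copula is exactly as hard to estimate as a distribution function from uncensored data. The constants in Proposition \ref{main} i) are not claimed to be optimal. Corollary \ref{kolm} suggests the bound $2e^{-2x^2}$ for all $n$, which we have not proved. Shocks with atoms, and dependence between $X_1$ and $X_2$, are also left open.

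\section{Proofs}\label{sec:pro}
Two observations are used repeatedly.

\emph{Reduction to canonical models.} The pairs $(H(Y_i),D_i)$ are a sample from the canonical model with the same profile. Almost surely, no $H(Y_i)$ is one of the countably many levels at which $H$ is flat, so that $Y_i\le t$ if and only if $H(Y_i)\le H(t)$, for all $t$. Together with \eqref{eq:S}, this shows that on $\{H<1\}$ the estimators and their targets are those of the canonical model composed with $H$. The copulas $\Ct_n$ and $\Ct$ are unchanged, the latter by Proposition \ref{ident}. Since $\mathcal G$ is compact, uniform asymptotic bounds for these quantities need only be checked along canonical models with profiles $G^{(n)}\to G$.

\emph{Continuity of the limits.} Integration by parts shows that $\sigma_k^{G'}\to\sigma_k^G$ uniformly on compact subsets of $[0,1)$ as $G'\to G$. Since $\sum_k\sigma_k^G(w)=w/(1-w)$, the law of the iterated logarithm gives, almost surely,
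\begin{equation}\label{eq:lil}
\sup_{G\in\mathcal G}\sup_{z\le w}|N_k^G(z)|=o\big((1-w)^{-\beta}\big)\quad\text{as }w\uparrow1,\qquad\beta>1/2 .
\end{equation}
Hence $G\mapsto\mathcal Z_G$ and $G\mapsto V_G$ are almost surely continuous. Also $V_G\le\max_k\sup_{y\ge0}|W_k(y)|/(1+y)$, and each of these three suprema has the law of $K$ \cite{Doo}. By dominated convergence, $G\mapsto\EE\,\ell(V_G)$ is continuous for every loss $\ell$.

\medskip\noindent
\textbf{Proof of Proposition \ref{ident}}:
Let $t$ and $s$ be the first times at which $\Fb_T(t)=u$ and $\Fb_C(s)=v$, so that $r=t\wedge s$. By \eqref{eq:P}, $\Ct(u,v)=\Pt(t,s)=uv/\Fb_3(r)$, and $\Pt(t,s)\le\Pt(r,r)=\Hb(r)$. Next, $v\Fb_1(r)=v\Fb_T(r)/\Fb_3(r)\ge uv/\Fb_3(r)$, with equality if $r=t$. Likewise $u\Fb_2(r)\ge uv/\Fb_3(r)$, with equality if $r=s$. This proves \eqref{eq:C}.

In particular $H(r)<1$, so \eqref{eq:S} holds on $[0,r]$. As $H$ maps $[0,r]$ onto $[0,H(r)]$, the point $w=H(r)$ is the first at which $S_1^GS_3^G=u$ or $S_2^GS_3^G=v$. Thus $\Ct(u,v)=uv/S_3^G(w)$ is a function of $G$. \qed

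\medskip\noindent
\textbf{Proof of Lemma \ref{stab}}:
Fix $(u,v)\in(0,1]^2$. Let $r,r'$ be the times of Proposition \ref{ident} in the two models, and let $c=\Ct(u,v)$ and $c'=\Ct'(u,v)$. By symmetry, assume $c\ge c'$. At $\rho=r\wedge r'$ we have $\Hb(\rho)\ge c>0$ and $\Hb'(\rho)\ge c'>0$.

If $r\le r'$, then $c=uv/\Fb_3(\rho)$ and $c'\ge uv/\Fb'_3(\rho)$. If $r'<r$, suppose for instance that $c'=v\Fb_1'(\rho)$, the case $c'=u\Fb_2'(\rho)$ being the same. Then $c\le v\Fb_1(r)\le v\Fb_1(\rho)$. In all cases $c'/c\ge e^{-|\Lambda_k(\rho)-\Lambda'_k(\rho)|}$ for some $k$. Since $c-c'\le\Hb(\rho)(1-c'/c)$, we obtain \eqref{eq:stab}.

Now take the canonical models of $G$ and $G'$, for which $\Hb(t)=\Hb'(t)=1-t$. With $g=G_k-G'_k$,
\[
|\Lambda_k(t)-\Lambda_k'(t)|=\Big|\frac{g(t)}{1-t}-\int_0^t\frac{g(z)}{(1-z)^2}\,dz\Big|\le\frac{2\|g\|}{1-t}.
\]
The second claim follows from \eqref{eq:stab} and $1-e^{-x}\le x$. \qed

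\medskip\noindent
\textbf{Proof of Lemma \ref{km}}:
Let $R(t)=\#\{i:Y_i\ge t\}$. The $Y_i$ are uniform, so $\sup_{t<1}|R(t)/n-(1-t)|=o_\PP(1)$. The linear bounds for the uniform empirical distribution function \cite[Chapter 10]{SW} state that
\begin{equation}\label{eq:lin}
\sup_{t<1}\frac{R(t)}{n(1-t)}=O_\PP(1),\qquad\sup_{t\le Y_{(n)}}\frac{n(1-t)}{R(t)}=O_\PP(1).
\end{equation}
The processes $M_k(t)=\#\{i:Y_i\le t,D_i=k\}-\int_0^tR\,d\Lambda_k$ are orthogonal martingales with $\langle M_k\rangle=\int R\,d\Lambda_k$. The product rule gives
\[
Z_{k,n}(t)=-\sqrt n\int_0^{t\wedge Y_{(n)}}\frac{L_{k,n}(z^-)}{R(z)}\,dM_k(z),\qquad
\langle Z_{k,n}\rangle(t)=\int_0^{t\wedge Y_{(n)}}L_{k,n}(z^-)^2\,\frac n{R(z)}\,\frac{dG_k^{(n)}(z)}{1-z}.
\]
Thus $L_{k,n}$ is a martingale with $L_{k,n}(0)=1$ and $0\le L_{k,n}(t)\le1/(1-t)$. The maximal inequality $\PP(\|L_{k,n}\|>A)\le1/A$ proves i).

Fix $c<1$. We have $\langle Z_{k,n}\rangle(c)=O_\PP(1)$, so by Lenglart's inequality $L_{k,n}\to1$ uniformly on $[0,c]$ in probability. Hence $\langle Z_{k,n}\rangle(t)\to\sigma_k^G(t)$ in probability for $t\le c$. The predictable covariations vanish. The integrands $\sqrt nL_{k,n}(z^-)/R(z)$ are $O_\PP(n^{-1/2})$ uniformly on $[0,c]$, which gives the Lindeberg condition. These are the hypotheses of Rebolledo's theorem \cite[Theorem II.5.1]{ABGK}, and ii) follows.

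For iii), let $Q$ be defined as $Z_{k,n}$, with the predictable indicator of $\{L_{k,n}(z^-)\le A,\ n(1-z)\le AR(z)\}$ inserted in the integral. By i) and \eqref{eq:lin}, $Q=Z_{k,n}$ on $[0,1)$ outside an event whose probability is small for large $A$, uniformly in $n$. Moreover $\EE Q(t)^2\le A^3/(1-t)$. Put $\delta=1-c$ and split $[c,1)$ at the points $1-\delta2^{-j}$. Doob's inequality gives
\[
\EE\sup_{c\le t<1}(1-t)^{2\beta}\sup_{z\le t}Q(z)^2\le\sum_{j\ge0}(\delta2^{-j})^{2\beta}\,\frac{4A^3}{\delta2^{-j-1}}=\frac{8A^3\delta^{2\beta-1}}{1-2^{1-2\beta}} .
\]
Let $\delta\to0$ and then $A\to\infty$. \qed

\medskip\noindent
\textbf{Proof of Proposition \ref{split}}:
We prove an inequality for Gaussian random walks and pass to the limit. The tool is total positivity \cite{Kar}. For a constant barrier, \eqref{eq:split} below is the familiar ``new better than used'' property of passage times, see \cite{BC}. Here the barrier moves and the walks are interleaved.

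\emph{Step 1: a likelihood ratio ordering.} Let $(\xi_j)_{j\ge0}$ be a random walk from $0$ with standard normal steps. Then $|\xi_j|$ is a Markov chain on $\mathbb R_+$ with transition density
\[
\kappa(x,y)=\sqrt{2/\pi}\;e^{-(x^2+y^2)/2}\cosh(xy).
\]
Since $\partial_x\partial_y\log\cosh(xy)\ge0$ on $\mathbb R_+^2$,
\begin{equation}\label{eq:tp}
\kappa(x,y)\kappa(x',y')\ge\kappa(x,y')\kappa(x',y)\qquad\text{for }x<x',\ y<y'.
\end{equation}
For a possibly empty sequence $\mathbf b=(b_1,\dots,b_m)$ of positive numbers, let $\pi(\mathbf b)$ be the probability that $|\xi_j|\le b_j$ for all $1\le j\le m$. Let $g_{\mathbf b}>0$ be the conditional density of $|\xi_{m+1}|$ given this event. We claim that if $\mathbf a=(a_1,\dots,a_l)$ satisfies
\begin{equation}\label{eq:align}
l\le m\qquad\text{and}\qquad a_{l-i}\le b_{m-i}\quad\text{for }0\le i<l,
\end{equation}
then $g_{\mathbf b}/g_{\mathbf a}$ is nondecreasing.

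We use induction on $l$. If $l=0$, then $g_{\mathbf a}=\kappa(0,\cdot)$ and $g_{\mathbf b}$ is a mixture of the densities $\kappa(x,\cdot)$, so the claim follows from \eqref{eq:tp}. If $l\ge1$, remove the last entries to get sequences $\mathbf a^-,\mathbf b^-$, which again satisfy \eqref{eq:align}. Put $f_{\mathbf a}=g_{\mathbf a^-}\ind_{[0,a_l]}$ and $f_{\mathbf b}=g_{\mathbf b^-}\ind_{[0,b_m]}$. For $x<x'$,
\[
f_{\mathbf a}(x)f_{\mathbf b}(x')\ge f_{\mathbf a}(x')f_{\mathbf b}(x).
\]
Indeed, the right-hand side vanishes if $x'>a_l$. Otherwise all four indicators equal $1$, because $a_l\le b_m$, and the induction hypothesis applies. Now $g_{\mathbf a}$ is proportional to $\int f_{\mathbf a}(x)\kappa(x,\cdot)dx$, and similarly for $\mathbf b$. For $y<y'$, the difference $g_{\mathbf a}(y)g_{\mathbf b}(y')-g_{\mathbf a}(y')g_{\mathbf b}(y)$ is therefore a positive multiple of
\[
\iint_{x<x'}\big[f_{\mathbf a}(x)f_{\mathbf b}(x')-f_{\mathbf a}(x')f_{\mathbf b}(x)\big]\big[\kappa(x,y)\kappa(x',y')-\kappa(x,y')\kappa(x',y)\big]dx\,dx'\ \ge0 .
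\]
This proves the claim. It implies that $\int_0^yg_{\mathbf a}\ge\int_0^yg_{\mathbf b}$ for every $y$.

\emph{Step 2: splitting the walk.} Let $b_1\le\dots\le b_M$, and let $J_1,J_2,J_3$ be any partition of $\{1,\dots,M\}$. Any subsequence $\mathbf a$ of a nondecreasing sequence $\mathbf b$ satisfies \eqref{eq:align}. Successive conditioning and Step 1 thus give
\begin{equation}\label{eq:split}
\prod_{k=1}^3\pi\big((b_i)_{i\in J_k}\big)=\prod_{k=1}^3\prod_{j\in J_k}\int_0^{b_j}g_{(b_i)_{i\in J_k,\,i<j}}\ \ge\ \prod_{j=1}^M\int_0^{b_j}g_{(b_i)_{i<j}}=\pi(b_1,\dots,b_M).
\end{equation}

\emph{Step 3: passage to the limit.} The functions $c_k(y)=\sigma_k^G(y/(1+y))$ are continuous and nondecreasing with sum $y$, and
\[
V_G=\max_k\sup_{y\ge0}\frac{|W_k(c_k(y))|}{1+y}.
\]
Fix $A>0$ and $m\ge1$, and put $M=m^2$ and $h=A/M$. Cut $\{1,\dots,M\}$ into $m$ consecutive blocks of length $m$. In the $l$-th block, give to $J_k$ a number of indices within $1$ of $[c_k(lmh)-c_k((l-1)mh)]/h$. This is possible because these three numbers are nonnegative with sum $m$. Then $\nu_k(j)=\#(J_k\cap[1,j])$ satisfies $|h\nu_k(j)-c_k(jh)|\le2A/m$ for $j\le M$.

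Take $b_j=x(1+jh)/\sqrt h$. As this sequence increases, the constraint $|\xi_{\nu_k(j)}|\le b_j$ holds for all $j\le M$ as soon as it holds for all $j\in J_k$. So \eqref{eq:split} reads
\[
\PP\Big(\max_k\max_{j\le M}\frac{|W_k(h\nu_k(j))|}{1+jh}\le x\Big)\ge\PP\Big(\max_{j\le M}\frac{|W_1(jh)|}{1+jh}\le x\Big),\qquad x>0.
\]
Let $m\to\infty$ and then $A\to\infty$. The two maxima converge almost surely to $V_G$ and to $\sup_y|W_1(y)|/(1+y)$, which has the law of $K$. Stochastic order is preserved under convergence in law, and the inequality follows. If $G_k$ is the identity, then $c_k(y)=y$ and the other two functions vanish, which gives equality. \qed

\medskip\noindent
\textbf{Proof of Lemma \ref{link}}:
By \eqref{eq:S}, $S_k^{\widehat G_n}(i/n)=S_{k,n}(Y_{(i)})$ for $i<n$. The formula for $P_n^*$ is then \eqref{eq:P} in the canonical model of $\widehat G_n$. Both $\Pt_n$ and $P_n^*$ vanish if $t\vee s\ge Y_{(n)}$. Otherwise
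\[
\Pt_n(t,s)=\Fb_{T,n}(t)\Fb_{C,n}(s)\,e^{a_1(t)\wedge a_2(s)},\qquad P_n^*(t,s)=\Fb_{T,n}(t)\Fb_{C,n}(s)\,e^{a_3(t\wedge s)},
\]
where $a_1=-\alpha_{1,n}\log\Fb_{T,n}$, $a_2=-\alpha_{2,n}\log\Fb_{C,n}$ and $a_3=-\log S_{3,n}$. Let $m(t)=\#\{i:Y_i>t\}$. Summing the inequalities $0\le-\log(1-1/j)-1/j\le1/(j-1)-1/j$ over the relevant $j>m(t)$, and using $0\le\alpha_{k,n}\le1$, we get
\[
\Lambda_{3,n}(t)\le a_k(t)\le\Lambda_{3,n}(t)+1/m(t),\qquad t<Y_{(n)},\quad k=1,2,3.
\]
As $\Lambda_{3,n}$ is nondecreasing, $|a_1(t)\wedge a_2(s)-a_3(t\wedge s)|\le1/m(t\wedge s)$. The result follows from $P_n^*(t,s)\le m(t\wedge s)/n$ and $|e^x-1|\le2|x|$ for $|x|\le1$. \qed

\medskip
Both lower bounds use the same submodel. Start from the canonical model of a profile $G$ and a grid $0=t_0<t_1<\dots<t_m<1$. Put $I_{jk}=\sigma_k^G(t_j)-\sigma_k^G(t_{j-1})$. The parameter is $\theta=(\theta_{jk})$, where the coordinates with $I_{jk}=0$ are fixed at zero and discarded. Let $\gamma_k(z)=\theta_{jk}/(1-z)$ on $(t_{j-1},t_j]$ and $\gamma_k=0$ beyond $t_m$. For $\|\theta\|<1-t_m$, define $F^\theta\in\mathcal M$ by
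\[
\Fb_k^\theta(t)=\Fb_k(t)\exp\Big(-\int_0^{t\wedge t_m}\gamma_k\,d\Lambda_k\Big),\qquad\text{so that}\qquad
\mu_{jk}(\theta):=\Lambda_k^\theta(t_j)-\Lambda_k(t_j)=\sum_{i\le j}I_{ik}\theta_{ik}.
\]

\begin{lem}\label{lam}
The profile of $F^\theta$ tends to $G$ as $\theta\to0$. Let $\phi:\mathbb R^{3m}\to\mathbb R^q$ have derivative $\dot\phi$ at $0$. For every sequence of estimators $\widehat\phi_n$, every loss $\ell$ and every small $\eta>0$,
\[
\liminf_{n\to\infty}\sup_{\|\theta\|\le\eta}\EE_\theta\,\ell\big(\sqrt n\,\|\widehat\phi_n-\phi(\mu(\theta))\|\big)\ge\EE\,\ell\big(\|\dot\phi\,N\|\big),\qquad N=\big(N_k^G(t_j)\big)_{j,k}.
\]
\end{lem}

\noindent
\textbf{Proof of Lemma \ref{lam}}:
The density of $(Y,D)$ under $F^\theta$ with respect to its law under $F^0$ is
\[
(1+\gamma_D(Y))\exp\Big(-\sum_k\int_0^{Y\wedge t_m}\gamma_k\,d\Lambda_k\Big).
\]
It tends to $1$ uniformly as $\theta\to0$. Since $G_k$ is $1$-Lipschitz, the profile $G^\theta$ satisfies, for $t\le1$,
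\[
|G^\theta_k(H^\theta(t))-G_k(H^\theta(t))|\le|\PP_\theta(Y\le t,D=k)-G_k(t)|+|H^\theta(t)-t|,
\]
and so $G^\theta\to G$.

Near $0$ the density has bounded first and second derivatives in $\theta$, so the model is differentiable in quadratic mean. The scores at $0$ are $\int_{t_{j-1}}^{t_j}(1-z)^{-1}dM_k(z)$, with $M_k$ as in the proof of Lemma \ref{km} for $n=1$. They are uncorrelated with variances $I_{jk}$, so the information matrix $I$ is diagonal and nonsingular. Under these conditions, the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} bounds the asymptotic maximal risk for a differentiable parameter $\psi(\theta)$ from below by the expected loss of a $\mathcal N(0,\dot\psi I^{-1}\dot\psi^\top)$ vector. Take $\psi=\phi\circ\mu$. The entry of $\dot\mu I^{-1}\dot\mu^\top$ at $(j,k),(j',k')$ is $\ind_{\{k=k'\}}\sigma_k^G(t_j\wedge t_{j'})$, which is the covariance of $N$. \qed

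\medskip\noindent
\textbf{Proof of Proposition \ref{joint}}:
i) By the two opening observations, it suffices to show that $\mathcal E_n(\Pt_n)$ converges weakly to $\mathcal Z_G$ in $\ell^\infty([0,1)^2)$ along canonical models with $G^{(n)}\to G$. Recall that $n(1-Y_{(n)})$ converges to an exponential law.

On $\{t\vee s\ge Y_{(n)}\}$ we have $|\mathcal E_n(\Pt_n)|\le\sqrt n(1-Y_{(n)})^\beta=o_\PP(1)$. On $\{t\vee s<Y_{(n)}\}$, Lemma \ref{link} and $\Pt(t,s)\ge1-t\vee s$ give
\[
|\mathcal E_n(\Pt_n)-\mathcal E_n(P_n^*)|\le2n^{-1/2}(1-Y_{(n)})^{\beta-1}=O_\PP(n^{1/2-\beta}),
\]
while
\[
\mathcal E_n(P_n^*)(t,s)=(1-t\vee s)^\beta\big[Z_{1,n}(t)+L_{1,n}(t)Z_{2,n}(s)+L_{1,n}(t)L_{2,n}(s)Z_{3,n}(t\vee s)\big].
\]
By Lemma \ref{km} ii), this converges weakly to $\mathcal Z_G$ on every square $[0,c]^2$ with $c<1$. By Lemma \ref{km} i) and iii), its supremum over $c\le t\vee s<Y_{(n)}$ tends to $0$ in probability as $n\to\infty$ and then $c\uparrow1$. By \eqref{eq:lil}, so does the supremum of $|\mathcal Z_G|$ over $t\vee s\ge c$. This proves i).

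ii) A bounded loss is uniformly continuous, so i) gives the limit of the maximal risk of $\Pt_n$. For the lower bound, fix $G\in\mathcal U$ and a grid, and let $\widehat P$ be any sequence of estimators. Apply Lemma \ref{lam} with
\[
\phi_{ij}(\mu)=(1-t_{i\vee j})^\beta e^{-\mu_{i1}-\mu_{j2}-\mu_{i\vee j,3}},\qquad
\widehat\phi_{n,ij}=(1-t_{i\vee j})^\beta\,\frac{\widehat P(t_i,t_j)}{\Pt^0(t_i,t_j)},\qquad1\le i,j\le m.
\]
Under $F^\theta$, the error $\mathcal E_n(\widehat P)(t_i,t_j)$ equals $\sqrt n(\widehat\phi_{n,ij}-\phi_{ij}(\mu(\theta)))$ times a deterministic factor that tends to $1$ as $\theta\to0$. Also $F^\theta\in\mathcal M(\mathcal U)$ for small $\theta$. For every $a\in(0,1)$, the lower limit of the maximal risk is thus at least $\EE\,\ell(a\max_{i,j}|\mathcal Z_G(t_i,t_j)|)$. Let $a\uparrow1$ and let the grid increase to a dense set.

iii) Consider any $F\in\mathcal M$ and $t\le s$, the case $s\le t$ being symmetric. Then $P_n^*(t,s)=S_{1,n}(t)\Fb_{C,n}(s)$ and $\Pt(t,s)=\Fb_1(t)\Fb_C(s)$. If $s\ge Y_{(n)}$, their difference is at most $\Fb_C(s)\le\|\Fb_{C,n}-\Fb_C\|$. If $s<Y_{(n)}$, then $\Fb_1(t)\Fb_C(s)\le\Hb(t)$ gives
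\[
|P_n^*-\Pt|(t,s)\le\|\Fb_{C,n}-\Fb_C\|+\Hb(t)\Big|\frac{S_{1,n}(t)}{\Fb_1(t)}-1\Big|.
\]
After the reduction to the canonical model, the last term is at most $n^{-1/2}\max_k\sup_{w<1}(1-w)|Z_{k,n}(w)|$. By Lemma \ref{km} and \eqref{eq:lil}, this maximum converges in law to $V_G$ when $G^{(n)}\to G$. We conclude with Lemma \ref{link}, Proposition \ref{split} and the continuity of the law of $K$. \qed

\medskip\noindent
\textbf{Proof of Proposition \ref{main}}:
\emph{Part i).} We work in a canonical model and fix $k$. Put
\[
A_n(t)=\frac1n\#\{i:Y_i\le t,D_i=k\},\qquad B_n(t)=\frac1n\#\{i:Y_i\le t,D_i\ne k\}.
\]
Let $\Delta_k$ be the Kolmogorov-Smirnov distance between the empirical and true distribution functions of the variables equal to $Y_i$ if $D_i=k$ and to $2-Y_i$ otherwise. It bounds both $|A_n(t)-G_k(t)|$ and $|B_n(t)-t+G_k(t)|$ on $[0,1]$. Massart's inequality \cite{Mas} states that $\PP(\Delta_k>\varepsilon)\le2e^{-2n\varepsilon^2}$.

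Let $(i-1)/n\le w\le i/n$ and $t=Y_{(i)}$. The pair $(\widehat G_{k,n}(w),\,w-\widehat G_{k,n}(w))$ is a convex combination of the values of $(A_n,B_n)$ at $t^-$ and at $t$. Hence
\[
d=\widehat G_{k,n}(w)-G_k(t)\qquad\text{and}\qquad d'=w-\widehat G_{k,n}(w)-t+G_k(t)
\]
are both bounded by $\Delta_k$ in absolute value, and $d+d'=w-t$. Since $G_k$ is nondecreasing and $1$-Lipschitz, $G_k(w)-G_k(t)=\vartheta(d+d')$ for some $\vartheta\in[0,1]$. Therefore
\[
|\widehat G_{k,n}(w)-G_k(w)|=|(1-\vartheta)d-\vartheta d'|\le\Delta_k .
\]
Lemma \ref{stab} now gives $\|\Ct_n-\Ct\|\le2\max_k\Delta_k$, and a union bound proves i).

\emph{Part ii), upper bound.} Consider canonical models with $G^{(n)}\in\mathcal U$ and $G^{(n)}\to G$. Given the sample, let $h>0$ be smaller than $Y_{(1)}$ and than all spacings. Let $H'$ be the distribution function that spreads mass $1/n$ uniformly over each interval $(Y_i-h,Y_i)$. Choose $F'\in\mathcal M$ with $\Fb'_k=S_k^{\widehat G_n}\circ H'$ on $[0,Y_{(n)})$. Its profile is $\widehat G_n$, so its copula is $\Ct_n$ for every such $h$.

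For $t<Y_{(n)}$ we have $\Hb'(t)\le R(t)/n$. If $t\in(Y_i-h,Y_i)$, then $R(t)=R(Y_i)$ and $\Fb_k'(t)$ lies between $S_{k,n}(Y_i)$ and $S_{k,n}(t)$. Outside these intervals, $\Fb'_k(t)=S_{k,n}(t)$. Apply \eqref{eq:stab}, use $1-e^{-|\log y|}\le|y-1|$ with $y=\Fb'_k/\Fb_k$, and let $h\to0$. As $\Fb_k$ is continuous and positive on $[0,Y_{(n)}]$, we obtain
\[
\sqrt n\,\|\Ct_n-\Ct\|\le V_n:=\sup_{t\le Y_{(n)}}\max\Big(1-t,\frac{R(t)}n\Big)\max_k|Z_{k,n}(t)| .
\]
On $[0,c]$ the weight converges uniformly in probability to $1-t$, and Lemma \ref{km} ii) applies. On $[c,1)$ the weight is $O_\PP(1)(1-t)$ by \eqref{eq:lin}, and Lemma \ref{km} iii) applies with $\beta=1$. With \eqref{eq:lil}, this shows that $V_n\to V_G$ in law. Hence, for every $A>0$,
\[
\limsup_{n\to\infty}\EE\,\ell\big(A\wedge\sqrt n\,\|\Ct_n-\Ct\|\big)\le\EE\,\ell(V_G)\le\sup_{G'\in\mathcal U}\EE\,\ell(V_{G'}),
\]
where the last step uses the continuity of $G\mapsto\EE\,\ell(V_G)$. By i), the effect of the truncation vanishes as $A\to\infty$, uniformly in $n$ and in the model.

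\emph{Part ii), lower bound.} We modify the profile slightly so that each $\Lambda_k(t_j)$ can be read from a single value of the copula. Fix $G\in\mathcal U$ and a grid $0<t_1<\dots<t_m<1$. Take $\varepsilon>0$ so small that the intervals $[t_j-2\varepsilon,t_j+2\varepsilon]$ are disjoint and contained in $(0,1)$. Define $G^\varepsilon\in\mathcal G$ by changing the derivative of $G$ to
\[
(0,0,1)\ \text{ on }(t_j-2\varepsilon,t_j),\qquad(\tfrac12,\tfrac12,0)\ \text{ on }(t_j,t_j+2\varepsilon),\qquad j=1,\dots,m.
\]
Then $\|G^\varepsilon-G\|\le4m\varepsilon$, so $G^\varepsilon\in\mathcal U$ for small $\varepsilon$. Let $F^\theta$ be the submodel of Lemma \ref{lam} built on $G^\varepsilon$. It lies in $\mathcal M(\mathcal U)$ for small $\theta$. In this submodel, $\Fb_1^\theta$ and $\Fb_2^\theta$ are constant on $[t_j-2\varepsilon,t_j]$, and $\Fb_3^\theta$ is constant on $[t_j,t_j+2\varepsilon]$. Both margins are strictly decreasing on $[t_j-2\varepsilon,t_j+2\varepsilon]$.

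Let $(u_{jk},v_{jk})$, $k=1,2,3$, be the values of $(\Fb^0_T(t),\Fb^0_C(s))$ at
\[
(t,s)=(t_j-\varepsilon,\,t_j),\qquad(t_j,\,t_j-\varepsilon),\qquad(t_j+\varepsilon,\,t_j+\varepsilon),
\]
respectively. For small $\theta$, the margins of $F^\theta$ take these values at times $t^\theta,s^\theta$ that differ from $t,s$ by less than $\varepsilon/2$. For $k=1$ we then have $t^\theta<s^\theta$ and $\Fb_1^\theta(t^\theta)=\Fb_1^\theta(t_j)$, and the case $k=2$ is symmetric. For $k=3$ we have $\Fb_3^\theta(t^\theta\wedge s^\theta)=\Fb_3^\theta(t_j)$. So \eqref{eq:P} gives the exact identities
\begin{align*}
\Ct^\theta(u_{j1},v_{j1})&=v_{j1}\Fb_1^\theta(t_j)=(1-t_j)\,e^{-\mu_{j1}(\theta)},\\
\Ct^\theta(u_{j2},v_{j2})&=u_{j2}\Fb_2^\theta(t_j)=(1-t_j)\,e^{-\mu_{j2}(\theta)},\\
\Ct^\theta(u_{j3},v_{j3})&=u_{j3}v_{j3}/\Fb_3^\theta(t_j)=(1-t_j-\varepsilon)\,e^{\mu_{j3}(\theta)}.
\end{align*}
Let $\widehat{\mathcal C}$ be any sequence of estimators. Apply Lemma \ref{lam} with $\phi$ given by these right-hand sides and $\widehat\phi_n=(\widehat{\mathcal C}(u_{jk},v_{jk}))_{j,k}$. It yields
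\[
\liminf_{n\to\infty}\sup_{F\in\mathcal M(\mathcal U)}\EE\,\ell\big(\sqrt n\,\|\widehat{\mathcal C}-\Ct\|\big)\ge\EE\,\ell\Big(\max_{j,k}\,(1-t_j-\varepsilon)\big|N_k^{G^\varepsilon}(t_j)\big|\Big).
\]
Let $\varepsilon\to0$, using Fatou's lemma. Then let the grid increase to a dense set, using monotone convergence. The bound becomes $\EE\,\ell(V_G)$, and $G\in\mathcal U$ was arbitrary. Applied to estimators whose maximal risk is within $1/n$ of the infimum, it matches the upper bound. \qed

\medskip\noindent
\textbf{Proof of Corollary \ref{kolm}}:
By Proposition \ref{split}, $\sup_{G\in\mathcal G}\EE\,\ell(V_G)=\EE\,\ell(K)$ for every loss, so the claim is Proposition \ref{main} ii) with $\mathcal U=\mathcal G$. The indicator of $(x,\infty)$ lies between two continuous losses whose expectations at $K$ are arbitrarily close, since $K$ has a continuous law. \qed

\begin{thebibliography}{99}
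\bibitem{ABGK} P.K. Andersen, \O. Borgan, R.D. Gill and N. Keiding (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem{BLM} D. Bitouz\'e, B. Laurent and P. Massart (1999). A Dvoretzky-Kiefer-Wolfowitz type inequality for the Kaplan-Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.
\bibitem{BC} M. Brown and N.R. Chaganty (1983). On the first passage time distribution for a class of Markov chains. \emph{Ann. Probab.} 11, 1000--1008.
\bibitem{CL} K. Chen and S.-H. Lo (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. \emph{Ann. Statist.} 25, 1050--1087.
\bibitem{CG} M. Chen and W. Gui (2026). Copula-based dependent censoring with a partially activated Marshall-Olkin common shock. arXiv:2612.01691.
\bibitem{CVK} C. Czado and I. Van Keilegom (2023). Dependent censoring based on parametric copulas. \emph{Biometrika} 110, 721--738.
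\bibitem{Doo} J.L. Doob (1949). Heuristic approach to the Kolmogorov-Smirnov theorems. \emph{Ann. Math. Statist.} 20, 393--403.
\bibitem{DKW} A. Dvoretzky, J. Kiefer and J. Wolfowitz (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27, 642--669.
\bibitem{EH} M. Escobar-Bach and S. Helali (2023). Dependent censoring with simultaneous death times based on the Generalized Marshall-Olkin model. arXiv:2309.03682.
\bibitem{FHB} A. Fradi, S. Helali and B. Bousselmi (2026). Dependent censoring based on geometric optimization. arXiv:2606.17293.
\bibitem{Gil} R.D. Gill (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.
\bibitem{GHW} D. Gueye, S. Helali and M. Wade (2026). Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867.
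\bibitem{Hel} S. Helali (2026). Extended generalized Marshall-Olkin model for dependent censoring. \emph{Scand. J. Statist.} 53, 648--683.
\bibitem{Hoe} W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\bibitem{Kar} S. Karlin (1968). \emph{Total Positivity}. Stanford University Press.
\bibitem{LP} X. Li and F. Pellerey (2011). Generalized Marshall-Olkin distributions and related bivariate aging properties. \emph{J. Multivariate Anal.} 102, 1399--1409.
\bibitem{Mar} A.W. Marshall (1996). Copulas, marginals, and joint distributions. In \emph{Distributions with Fixed Marginals and Related Topics}, IMS Lecture Notes Monogr. Ser. 28, 213--222.
\bibitem{MO} A.W. Marshall and I. Olkin (1967). A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.} 62, 30--44.
\bibitem{Mas} P. Massart (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
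\bibitem{RW} L.-P. Rivest and M.T. Wells (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. \emph{J. Multivariate Anal.} 79, 138--155.
\bibitem{Seg} J. Segers (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.
\bibitem{SW} G.R. Shorack and J.A. Wellner (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.
\bibitem{Tsi} A. Tsiatis (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.
\bibitem{vdV} A.W. van der Vaart (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{ZK} M. Zheng and J.P. Klein (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.
\end{thebibliography}

\end{document}
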